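\documentclass{siamltex}
\usepackage{amsfonts}
\usepackage{amsmath}

\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\CC}{{\mathbb{C}}}
\newcommand{\ZZ}{{\mathbb{Z}}}
\newcommand{\EE}{{\mathbb{E}}}
\newcommand{\PP}{{\mathbb{P}}}
\newcommand{\sgn}{\mathop{\rm sign}}

\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\pagestyle{myheadings}
\markboth{}{Nonsmooth functions of Kronecker sums}

\title{Dimension-free rank bounds for the action of nonsmooth functions
of Hermitian Kronecker sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the vector $f({\cal A})b$, where $\cal A$ is the Kronecker sum of
$d$ Hermitian matrices and $b$ is a Kronecker product of $d$ vectors. We prove
that if $f$ has total variation $V$ on the spectrum of $\cal A$, then
$f({\cal A})b$ lies within $\varepsilon V\|b\|$ of a sum of
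${\cal O}(\varepsilon^{-4}\log^{13}(2/\varepsilon))$ Kronecker products of complex
vectors. The bound does not depend on $d$, on the sizes of the matrices, or on
their spectra. In particular, it holds for spectral projectors and for the sign
function without any spectral gap. A number of terms of order
$\varepsilon^{-2}$ can be necessary already for $d=2$. We also analyze the
approximation obtained from one Krylov subspace for each summand. For continuous
$f$, subspaces of dimension ${\cal O}(k+\log d)$ attain, up to an absolute factor,
the largest error of best polynomial approximation of degree $k\ge1$ over
intervals as long as the widest spectral interval of a single summand.
\end{abstract}

\section{Introduction}
Let $M_i\in\CC^{n_i\times n_i}$, $i=1,\ldots,d$, be Hermitian matrices. We are
interested in approximating and storing the vector
\begin{equation}\label{eqn:main}
f({\cal A})b,\qquad b=b_1\otimes\cdots\otimes b_d,\quad b_i\in\CC^{n_i},
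\end{equation}
where $f$ is defined on the spectrum of the Kronecker sum
\begin{equation}\label{eqn:kron}
{\cal A}=M_1\oplus\cdots\oplus M_d
=\sum_{i=1}^d I\otimes\cdots\otimes I\otimes M_i\otimes I\otimes\cdots\otimes I .
\end{equation}
Such matrices describe separable differential operators on boxes, Cartesian
products of graphs, and quantum systems with noninteracting parts. The vector
(\ref{eqn:main}) has $n_1\cdots n_d$ entries, so for large $d$ it can only be
handled in compressed form. A vector has {\em canonical rank} at most $R$ if it
is a sum of $R$ Kronecker products of $d$ complex vectors. It is then described by
$R(n_1+\cdots+n_d)$ numbers, and its Tucker, tensor train and hierarchical ranks
are at most $R$ as well.

For $d=2$, Benzi and Simoncini \cite{BS} proposed to approximate
(\ref{eqn:main}) by projecting each summand onto its own Krylov subspace, and
they pointed out that more summands can be treated recursively. If the
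orthonormal columns of $Q_i$ span
$K_m(M_i,b_i)={\rm span}\{b_i,\ldots,M_i^{m-1}b_i\}$ and $T_i=Q_i^*M_iQ_i$, the
approximation is
\begin{equation}\label{eqn:krylov}
x_m^{\otimes}=(Q_1\otimes\cdots\otimes Q_d)\,
f(T_1\oplus\cdots\oplus T_d)\,(Q_1^*b_1\otimes\cdots\otimes Q_d^*b_d).
\end{equation}
The projected problem is again of the form (\ref{eqn:main}), and its solution has
up to $m^d$ entries. For the exponential this causes no difficulty, because the
solution has rank one. The question addressed here is how much of this property
survives for a general function.

Most of what is known comes from replacing $f$ by a sum of exponentials. This
gives rapidly convergent low-rank approximations for the inverse and for
fractional powers of a definite $\cal A$ \cite{BH,CR,DDGS,Gr}, and it has also been
used for the sign function \cite{HK}. Related bounds follow from Zolotarev
numbers \cite{ST} and from the analysis of (\ref{eqn:krylov}) and its rational
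variants \cite{BS,Kr,KT,MR}. These results use the smoothness of $f$, or a
separation between its singularities and the spectrum. They give little
information when $f$ has a jump in the middle of the spectrum, where the
eigenvalues of $\cal A$ are typically very densely spaced.

We show that neither smoothness nor separation is needed for a rank bound that is
polynomial in the accuracy. If $f$ has variation $V$ on the spectrum and
$0<\varepsilon<1$, then there is a vector $y$ with
\begin{equation}\label{eqn:result}
\|f({\cal A})b-y\|\le\varepsilon V\|b\|,\qquad
{\rm rank}(y)\le C\varepsilon^{-4}\log^{13}(2/\varepsilon),
\end{equation}
where $\|\cdot\|$ is the Euclidean norm and $C$ is an absolute constant
(Theorem~\ref{th:main}). This covers spectral projectors onto intervals, the
Fermi--Dirac function uniformly in the temperature, and every other bounded
monotone function. The exponent $4$ cannot be replaced by a number smaller than
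$2$, and we do not determine its best value. We also show that for continuous
$f$ the dimension $m$ needed in (\ref{eqn:krylov}) is governed by the spectral width
of one summand, apart from an additive term $\log d$ (Theorem~\ref{th:krylov}).

The work closest to (\ref{eqn:result}) belongs to theoretical computer science,
where a step function of a sum of independent variables is called a halfspace.
Discretization by quantiles \cite{GOWZ,HY}, monotone branching programs \cite{MZ},
and the Fourier argument of Gopalan, Kane and Meka \cite{GKM} can be translated
into bounds on tensor train or canonical ranks that grow polynomially with $d$.
When each variable takes two equally likely values, much more is known, since
halfspaces then have approximations with small integer weights \cite{DDFS,Se}.
We are not aware of an earlier bound for arbitrary spectra that is polynomial in
$1/\varepsilon$ and independent of $d$. Apart from textbook facts, our proof uses
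two published results: Esseen's inequality for concentration functions \cite{Es},
and the theorem of Park and Pham on expectation thresholds \cite{PP}.

The paper is organized as follows. In section~\ref{sec:prod} we restate the
problem in terms of independent random variables. In section~\ref{sec:struct} we
round the eigenvalues of the summands so that they depend on few real parameters.
The sign function is treated in section~\ref{sec:sign}. Section~\ref{sec:bv}
contains the main theorem, together with examples that show the role of its
assumptions. The approximation (\ref{eqn:krylov}) is analyzed in
section~\ref{sec:krylov}, and section~\ref{sec:con} contains our conclusions.

\section{General approximation by product functions}\label{sec:prod}
From now on $\|b_i\|=1$ for all $i$, logarithms are natural, and $C$ denotes a
positive absolute constant whose value may change from one occurrence to the next.

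Let $P_{i,\lambda}$ be the spectral projector of $M_i$ for the eigenvalue
$\lambda$. We introduce independent random variables $X_1,\ldots,X_d$ with
$\PP(X_i=\lambda)=\|P_{i,\lambda}b_i\|^2$, discarding the values of probability
zero, and we set $S=X_1+\cdots+X_d$. To a complex function $F$ of
$(X_1,\ldots,X_d)$ we associate the vector
$$
x_F=\sum_{\lambda_1,\ldots,\lambda_d}F(\lambda_1,\ldots,\lambda_d)\,
P_{1,\lambda_1}b_1\otimes\cdots\otimes P_{d,\lambda_d}b_d .
$$
The terms are orthogonal, so $\|x_F\|=\|F\|:=(\EE|F|^2)^{1/2}$. The function
$f(S)$ corresponds to $f({\cal A})b$. A {\em product function}
$\prod_i h_i(X_i)$ corresponds to the rank-one vector
$h_1(M_1)b_1\otimes\cdots\otimes h_d(M_d)b_d$. We shall control the number of
products through the nuclear norm
$$
\|F\|_*=\min\Big\{\sum_k\|F_k\|\;:\;F=\sum_kF_k,\ \mbox{each $F_k$ a product
function}\Big\},
$$
by means of the following well-known observation of Maurey \cite{Pi}.

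\begin{lemma}\label{lemma:maurey}
For every $F$ and every integer $R\ge1$ there is a sum $\widetilde F$ of $R$
product functions with $\|F-\widetilde F\|\le\|F\|_*/\sqrt R$.
\end{lemma}

\begin{proof}
Let $F\ne0$ and take an optimal decomposition. The random product function that
equals $\|F\|_*F_k/\|F_k\|$ with probability $\|F_k\|/\|F\|_*$ has mean $F$ and norm
$\|F\|_*$. The average of $R$ independent copies has expected squared distance at
most $\|F\|_*^2/R$ from $F$.
\end{proof}

Fix a smooth odd function $\psi$, supported in $\frac12\le|s|\le2$ and nonnegative
for $s>0$, such that the functions $\psi_j(s)=\psi(2^{-j}s)$ satisfy
$$
\sum_{j\in\ZZ}\psi_j(s)=\sgn(s),\qquad \sum_{j\in\ZZ}|\psi_j(s)|\le1 .
$$
We can write $\psi(s)=\int\widehat\psi(\omega)e^{{\rm i}\omega s}\,{\rm d}\omega$ with
$\widehat\psi$ integrable. Multiplication by a product function of modulus at most
one does not increase $\|\cdot\|_*$. Hence, if each $\widehat X_i$ is a real function
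of $X_i$, then
\begin{equation}\label{eqn:mult}
\|\psi_j(\widehat X_1+\cdots+\widehat X_d)\,F\|_*\le C\|F\|_*
\qquad\mbox{for all $j$ and $F$.}
\end{equation}
Thus each dyadic scale occupied by $|S|$ contributes at most a constant to the
nuclear norm of $\sgn(S)$. The difficulty is that the number of scales is not
bounded, and a better Fourier expansion does not remove this difficulty.

\begin{example}\label{ex:fourier}
{\rm
Let $\PP(S=k)=\PP(S=-k)=1/(2k\eta_n)$ for $k=1,\ldots,n$, where
$\eta_n=\sum_{k\le n}1/k$. The classical bound
$|\sum_{k\le n}\sin(\omega k)/k|\le2$ gives
$|\EE\,\sgn(S)e^{{\rm i}\omega S}|\le2/\eta_n$ for all real $\omega$. Therefore
$\|\sgn(S)-\sum_lc_le^{{\rm i}\omega_lS}\|\le\frac12$, with real $\omega_l$, implies
$\sum_l|c_l|\ge\frac14\log n$.
}
\end{example}

We shall therefore change the variables $X_i$ before expanding.

\section{Exploiting the additive structure of the spectrum}\label{sec:struct}
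In this section and the next we assume that $S$ never vanishes. We fix
$0<p\le\frac12$, which plays the role of $\varepsilon^2$, and set $L=\log(2/p)$.
Let $t>0$ be the smallest number with $\PP(|S|\le t)\ge p$. Multiplying all the
$X_i$ by the same positive number does not affect $\sgn(S)$, so we may assume that
$t=p^{-2}$. Since $[-t,t]$ is covered by at most $3t$ intervals of length one,
\begin{equation}\label{eqn:q}
\PP(|S|<t)<p,\qquad q:=\sup_{s\in\RR}\PP(s\le S\le s+1)\ge p^3/3 .
\end{equation}

\subsection{Regular and exceptional eigenvalues}
Let $X_i'$ be independent copies of the $X_i$, and let $\Delta_i=X_i-X_i'$.
Esseen's inequality (see \cite{Es} or \cite[Chapter III]{Pe}) states that, for any
independent real variables and with $q$ defined as in (\ref{eqn:q}),
\begin{equation}\label{eqn:esseen}
\sum_{i=1}^d\EE\min\{\Delta_i^2,1\}\le Cq^{-2}.
\end{equation}
A lower bound on $q$ also forces arithmetic structure. For
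$u=(u_1,\ldots,u_\ell)\in\RR^\ell$, $\ell\ge0$, let
$$
K(u)=\{z^Tu+e\;:\;z\in\{-1,0,1\}^\ell,\ |e|\le1\}.
$$
The next lemma is an inverse Littlewood--Offord statement of the kind due to Arak
\cite{AZ} and to Tao and Vu \cite{TV}. We give a direct proof of the version that
we need.

\begin{lemma}\label{lemma:struct}
There are $\ell\le CL$, a vector $u\in\RR^\ell$, and values $a_i$ of the $X_i$ such
that
\begin{equation}\label{eqn:struct}
\sum_i\PP\big(X_i-a_i\notin K(u)\big)\le CL,\qquad
\sum_i\EE\min\{(X_i-a_i)^2,1\}\le Cp^{-7}.
\end{equation}
\end{lemma}

\begin{proof}
Start with the empty list $u^{(0)}$. For $i=1,\ldots,d$, obtain $u^{(i)}$ by appending
$\Delta_i$ to $u^{(i-1)}$ if $\Delta_i\notin K(u^{(i-1)})$, and let $u^{(i)}=u^{(i-1)}$
otherwise. Let $\ell$ be the length of the random list $u=u^{(d)}$. By looking at the
last nonzero coefficient we see that $|z^Tu|>1$ for all nonzero
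$z\in\{-1,0,1\}^\ell$.

If $\xi_i\in\{0,1\}$ are independent fair bits, then $\sum_i(X_i'+\xi_i\Delta_i)$ has
the same distribution as $S$. Condition on all $X_i,X_i'$ and on the bits of the
indices that were not appended. The sum then takes $2^\ell$ equally likely values
at mutual distances larger than one. Therefore $q\le\EE\,2^{-\ell}$.

Let $\alpha_i$ be the probability that $\Delta_i$ is appended, given
$\Delta_1,\ldots,\Delta_{i-1}$, and let $\alpha=\sum_i\alpha_i$. Since
$1-(1-2^{-1/2})\alpha_i\le e^{-\alpha_i/4}$, successive conditioning gives
$\EE[2^{-\ell/2}e^{\alpha/4}]\le1$. Consequently
$$
q\le\EE\big[2^{-\ell/2}e^{\alpha/4}\cdot2^{-\ell/2}e^{-\alpha/4}\big]
\le\max\,2^{-\ell/2}e^{-\alpha/4},
$$
and for some outcome both $\ell$ and $\alpha$ are at most $4\log(1/q)\le CL$. Fix the
list $u$ of this outcome. Because $K(u^{(i-1)})\subseteq K(u)$, the now deterministic
set $K(u)$ satisfies $\sum_i\PP(\Delta_i\notin K(u))\le CL$.

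Finally, let $a_i$ minimize
$\PP(X_i-a\notin K(u))+q^2\,\EE\min\{(X_i-a)^2,1\}$ over the values $a$ of $X_i'$.
Averaging over $X_i'$ and using (\ref{eqn:esseen}), we find that the minima add up
to at most $CL$. Together with (\ref{eqn:q}) this gives (\ref{eqn:struct}).
\end{proof}

We write $K=K(u)$, and we call a value $x$ of $X_i$ {\em regular} if $x-a_i\in K$ and
{\em exceptional} otherwise. Let $J$ be the random set of those $i$ for which $X_i$ is
exceptional, and put
$$
\pi_i=\PP(i\in J),\qquad D=1+\sum_i\pi_i\le CL .
$$
The value $a_i$ is regular, so $\pi_i<1$. For each regular value we fix a
representation
\begin{equation}\label{eqn:reg}
x=a_i+z_i(x)^Tu+e_i(x),\qquad z_i(x)\in\{-1,0,1\}^\ell,\quad|e_i(x)|\le1,
\end{equation}
choosing $z_i(x)=0$ whenever $|x-a_i|\le1$. Then
\begin{equation}\label{eqn:small}
\max\{\|z_i(x)\|_\infty,\ e_i(x)^2\}\le\min\{(x-a_i)^2,1\}.
\end{equation}
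Let $X_i^{\circ}$ be independent variables, distributed as $X_i$ conditioned on being
regular. We call $i$ {\em light} if $\pi_i\le\frac12$, and we denote the Shannon
entropy by $H$.

\begin{lemma}\label{lemma:entropy}
For every set $A$ of light indices,
$H\big(\lfloor\sum_{i\in A}X_i^{\circ}\rfloor\big)\le CL^2$.
\end{lemma}

\begin{proof}
Let $z=\sum_{i\in A}z_i(X_i^{\circ})$ and $e=\sum_{i\in A}e_i(X_i^{\circ})$. For a light
index, conditioning on regularity at most doubles probabilities. By
(\ref{eqn:struct}) and (\ref{eqn:small}), each entry of $z$ has mean modulus at most
$Cp^{-7}$, and $e$ has variance at most $Cp^{-7}$. An integer random variable $Y$ has
entropy at most $C\log(2+\EE|Y|)$, as one sees by comparison with a two-sided
geometric distribution. The integer in the statement is determined by the $\ell$
entries of $z$, by $\lfloor e-\EE e\rfloor$, and by one more bit. Its entropy is thus
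at most $C(\ell+1)L$.
\end{proof}

\subsection{Rounding of the exceptional eigenvalues}
Few of the $X_i$ are exceptional at the same time, but the number of distinct
exceptional values can be arbitrarily large. Rounding each $X_i$ to its own
quantiles, as in \cite{GOWZ,HY}, would leave a number of values that grows with
$d$. We add a grid that is shared by all summands, and we use
Lemma~\ref{lemma:entropy} to bound the cost of sharing it.

We recall two standard properties of the mutual information ${\cal I}$; see, e.g.,
\cite[Chapter 4]{BLM}. If the $Y_i$ are independent, then
$\sum_i{\cal I}(Y_i;W)\le H(W)$. If $0\le\phi\le1$ and $W'$ is a copy of $W$ that is
independent of $Y$, then the variational formula for the relative entropy gives
\begin{equation}\label{eqn:dv}
\EE\,\phi(Y,W)\le{\cal I}(Y;W)+\log\EE\,e^{\phi(Y,W')}
\le{\cal I}(Y;W)+2\,\EE\,\phi(Y,W').
\end{equation}

\begin{proposition}\label{prop:round}
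There are a set $\Gamma\subset\RR$ with $|\Gamma|\le CL^3/p$ and real functions
$\widehat X_i$ of $X_i$ with the following properties. If $i\notin J$, then
$\widehat X_i=X_i$. If $i\in J$, then $\widehat X_i\in a_i+\Gamma+K$. The sum
$\widehat S=\sum_i\widehat X_i$ satisfies
\begin{equation}\label{eqn:samesign}
\PP\big(\sgn(\widehat S)=\sgn(S)\ \mbox{ and }\ |\widehat S|\ge2\big)\ge1-Cp .
\end{equation}
\end{proposition}

\begin{proof}
We may assume that exceptional values exist. Let $n=\lceil L^2/p\rceil$. For a
finitely supported measure $\nu$ on $\RR$, consider the points at which its
distribution function first reaches $1/n,2/n,\ldots$ These form the {\em grid} of
$\nu$. It has at most $n\nu(\RR)$ points, and every interval that avoids it has mass
at most $1/n$.

Let $\nu_i$ be the distribution of $X_i$ restricted to the exceptional values, so
that $\nu_i(\RR)=\pi_i$, and let $G_i$ be its grid. Define the measure
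$$
\nu(B)=\sum_i\EE\,\nu_i(X_i^{\circ}+B),
$$
of total mass less than $D$, and let $G$ be its grid together with the smallest point
of its support. For an exceptional value $y$ and a regular value $x$ of $X_i$, let
$r_i(y,x)$ be the largest element of $G_i\cup(x+G)$ that does not exceed $y$. Such an
element exists because $\min G\le y-x$. For real $s$ put
$$
k_i(x,s)=\nu_i\{y\;:\;r_i(y,x)<x+s\le y\}.
$$
For each $y$ counted here, $[x+s,y]$ avoids $G_i$ and $[s,y-x]$ avoids $G$. Hence,
for all $x$ and $s$,
\begin{equation}\label{eqn:grids}
k_i(x,s)\le\frac1n,\qquad\sum_i\EE\,k_i(X_i^{\circ},s)\le\frac1n .
\end{equation}

We first analyze a randomized rounding. Let the events $\{i\in J\}$, the variables
$X_i^{\circ}$, and variables $Y_i$ with distribution $\nu_i/\pi_i$ (when $\pi_i>0$) all
be independent. Set $X_i=\widehat X_i=X_i^{\circ}$ for $i\notin J$, and set $X_i=Y_i$,
$\widehat X_i=r_i(Y_i,X_i^{\circ})$ for $i\in J$. The $X_i$ have the correct joint
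distribution, and $\widehat S\le S$. In view of (\ref{eqn:q}) and $t\ge4$, the bound
(\ref{eqn:samesign}) will follow from
\begin{equation}\label{eqn:cross}
\PP(S\ge t,\ \widehat S<t/2)\le Cp .
\end{equation}

The sums $S_i=\sum_{l\le i}\widehat X_l+\sum_{l>i}X_l$ decrease from $S_0=S$ to
$S_d=\widehat S$, and they take at most $|J|+1$ distinct values. Let $\zeta$ be
uniformly distributed in $[t/2,t]$ and independent of everything else. The
probability that $\zeta$ is within distance one of some $S_i$ is at most
$4D/t\le Cp$. If this does not happen and the event in (\ref{eqn:cross}) occurs, then
so does one of the events
$$
{\cal C}_i=\{S_i<\zeta-1,\ S_{i-1}>\zeta+1\}\subseteq\{i\in J\}.
$$
We fix $\zeta$ and estimate $\sum_i\PP({\cal C}_i)$. The variable
$O_i=\sum_{l<i}\widehat X_l+\sum_{l>i}X_l$ is independent of the variables with index
$i$, so $\PP({\cal C}_i)=\EE\,\beta_i$, where
$$
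\beta_i=\nu_i\{y\;:\;O_i+r_i(y,X_i^{\circ})<\zeta-1,\ \ O_i+y>\zeta+1\}.
$$
The first bound in (\ref{eqn:grids}) gives $\beta_i\le1/n$. At most $2D$ indices are
not light, so these contribute at most $2D/n$.

Since $\beta_i$ is independent of the event $\{i\in J\}$, we also have
\begin{equation}\label{eqn:light}
\sum_{i\ {\rm light}}\PP({\cal C}_i)\le2\,\EE\sum_{i\in A}\beta_i,
\end{equation}
where $A$ is the set of light indices outside $J$. Now condition on $J$ and on all
variables with indices outside $A$. Put $S_A=\sum_{i\in A}X_i^{\circ}$ and
$W=\lfloor S_A\rfloor$. For $i\in A$ we have $O_i=S_A-X_i^{\circ}+c_i$, where the
constants $c_i$ change only when $i$ passes an element of $J$. They therefore take at
most $|J|+1$ values. From $|S_A-W|<1$ we obtain
$$
\beta_i\le k_i(X_i^{\circ},\,\zeta-c_i-W).
$$
By the first bound in (\ref{eqn:grids}) we may apply (\ref{eqn:dv}) to $n$ times the
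right-hand side. We then use the second bound in (\ref{eqn:grids}) once for each
value of $c_i$. Under the present conditioning this yields
\begin{eqnarray*}
n\sum_{i\in A}\EE\,\beta_i&\le&\sum_{i\in A}{\cal I}(X_i^{\circ};W)
+2n\sum_{i\in A}\EE\,k_i(X_i^{\circ},\,\zeta-c_i-W')\\
&\le&H(W)+2(|J|+1).
\end{eqnarray*}
By Lemma~\ref{lemma:entropy} and (\ref{eqn:light}),
$\sum_i\PP({\cal C}_i)\le C(L^2+D)/n\le Cp$. This proves (\ref{eqn:cross}).

It remains to remove the randomization. For $i\in J$, the variable $X_i^{\circ}$
enters only as the second argument of $r_i$. Replacing it there by an independent
copy does not change the distribution of $(S,\widehat S)$. We can thus fix values
$a_i^{\circ}$ of these copies for which (\ref{eqn:samesign}) holds, and define
$\widehat X_i=r_i(X_i,a_i^{\circ})$ for $i\in J$. The set
$\Gamma=G\cup\bigcup_i(G_i-a_i)$ has at most $2nD+1$ elements. Since both $0$ and
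$a_i^{\circ}-a_i$ belong to $K$, it has the required property.
\end{proof}

\section{The case of the sign function}\label{sec:sign}
For each exceptional value $x$ of $X_i$ we fix a representation of the rounded value
in the form $a_i+\gamma_i(x)+z_i(x)^Tu+e_i(x)$, with $\gamma_i(x)\in\Gamma$ and with
$z_i(x),e_i(x)$ as in (\ref{eqn:reg}). Inequality (\ref{eqn:small}) remains true,
because $|x-a_i|>1$. We call $\gamma_i=\gamma_i(X_i)$ the {\em label} of $i\in J$, and
we set
$$
\Lambda=\{\gamma_i:i\in J\},\qquad\mu(\gamma)=\sum_i\PP(i\in J,\ \gamma_i=\gamma).
$$
We delete from $\Gamma$ the points with $\mu(\gamma)=0$. The total mass of $\mu$ is
$D-1$. Distinct labels come from distinct indices, so by independence
\begin{equation}\label{eqn:spread}
\PP(T\subseteq\Lambda)\le\mu^T:=\prod_{\gamma\in T}\mu(\gamma),\qquad T\subseteq\Gamma.
\end{equation}
We also fix a number $g$ with $\max\{|\Gamma|,L^3/p\}\le g\le CL^3/p$.

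\subsection{The number of scales}
Let $s_0=\sum_i(a_i+\EE\,e_i(X_i))$. We say that a set $W\subseteq\Gamma$
{\em reaches} the scale $j\in\ZZ$ if $2^{j-2}\le|y|\le2^{j+2}$ for some integer
combination $y$ of the elements of $W$ and of $1,s_0,u_1,\ldots,u_\ell$, with all
coefficients at most $p^{-9}$ in modulus. This property is preserved when $W$ is
enlarged. The second part of the next lemma is a variant of an observation of Goemans
on geometrically decreasing subset sums; see \cite{Ra}.

\begin{lemma}\label{lemma:scales}
{\rm (i)} With probability at least $1-Cp$, we have $\sgn(\widehat S)=\sgn(S)$ and
$\Lambda$ reaches every $j$ such that $\psi_j(\widehat S)\ne0$.

{\rm (ii)} A set $W\subseteq\Gamma$ reaches at most $C(|W|+L)L$ scales.
\end{lemma}

\begin{proof}
With $z=\sum_iz_i(X_i)$ and $e=\sum_ie_i(X_i)$ we have
$$
\widehat S=s_0+\sum_{i\in J}\gamma_i+z^Tu+(e-\EE e).
$$
By (\ref{eqn:struct}), (\ref{eqn:small}), and the inequalities of Markov and
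Chebyshev, the numbers $|J|$, $\|z\|_\infty$ and $|e-\EE e|$ are all at most $p^{-9}$
outside an event of probability $CLp^2\le Cp$. In that case, rounding $e-\EE e$
toward zero gives an admissible combination $y$ with $|y-\widehat S|\le1$. If
$|\widehat S|\ge2$, then $|\widehat S|/2\le|y|\le2|\widehat S|$. Part (i) now follows
from (\ref{eqn:samesign}).

Suppose that $W$ reaches $6k$ scales. Among them there are $k$ at mutual distances at
least $6$. When the corresponding combinations $y_1,\ldots,y_k$ are ordered by
modulus, they satisfy $|y_{l+1}|\ge4|y_l|>0$, so their $2^k$ subset sums are distinct.
Each subset sum is an integer combination of $w=|W|+\ell+2$ numbers with coefficients
at most $kp^{-9}$ in modulus. Hence $2^k\le(3kp^{-9})^w$, which implies
$k\le Cw\log(2w/p)$. Since $w\le CL^3/p$, part (ii) follows.
\end{proof}

Let $\cal J$ be the set of scales reached by $\Gamma$, so that $|{\cal J}|\le CgL$. The
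function $\sum_{j\in\cal J}\psi_j(\widehat S)$ approximates $\sgn(S)$ with squared error
at most $Cp$. By (\ref{eqn:mult}) and Lemma~\ref{lemma:maurey}, this already gives a
rank of order $\varepsilon^{-6}$, up to logarithms. To lower the exponent we show that
most scales are reached only when certain unlikely labels are present.

For $\sigma\ge1$, we call the scale $j$ {\em $\sigma$-rare} if there is a family
$\cal G$ of subsets of $\Gamma$ such that every set that reaches $j$ contains a member
of $\cal G$, and
\begin{equation}\label{eqn:rare}
\sum_{T\in\cal G}\sigma^{|T|}\mu^T\le\frac12 .
\end{equation}
We shall use the theorem of Park and Pham \cite{PP} in the following form.

\begin{theorem}\label{th:PP}
There is an absolute constant $\kappa$ with the following property. Let $\cal F$ be a
family of subsets of a finite set $\Omega$ that is closed under taking supersets, and
let $0<\eta\le1$. Then at least one of the following holds:
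\begin{enumerate}
\item[a)] there is a family $\cal G$ with $\sum_{T\in\cal G}\eta^{|T|}\le\frac12$ such
that every member of $\cal F$ contains a member of $\cal G$;
\item[b)] the random set that contains each point of $\Omega$ independently with
probability $\min\{1,\kappa\eta\log(|\Omega|+2)\}$ belongs to $\cal F$ with probability
at least $\frac12$.
\end{enumerate}
\end{theorem}

The way in which a random subset is used in the next proof is modeled on the argument
of Katz and Trevisan \cite{KaT} for locally decodable codes.

\begin{lemma}\label{lemma:rare}
For every $\sigma\ge1$, at most $C\sigma L^3$ scales in $\cal J$ are not $\sigma$-rare.
\end{lemma}

\begin{proof}
For $\sigma\ge g$ this follows from $|{\cal J}|\le CgL$. Otherwise put
$\eta=\sigma/g$, and let $\Omega$ consist of $\lceil g\mu(\gamma)\rceil$ copies of each
$\gamma\in\Gamma$. Then $|\Omega|\le gD$. Apply Theorem~\ref{th:PP} to the family
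${\cal F}_j$ of those subsets of $\Omega$ whose image in $\Gamma$ reaches $j$.

Suppose that a) holds. Select one copy of each $\gamma$, uniformly and independently,
and keep only the members of $\cal G$ that consist of selected copies. Every set that
reaches $j$ contains the image of a member that is kept. Since
$\mu(\gamma)/\lceil g\mu(\gamma)\rceil\le1/g$, the expected value of the sum
(\ref{eqn:rare}) over these images is at most $\sum_{T\in\cal G}\eta^{|T|}\le\frac12$.
Thus $j$ is $\sigma$-rare.

Every scale that is not $\sigma$-rare is therefore reached, with probability at least
$\frac12$, by the image $W$ of the random set in b). This set satisfies
$\EE|W|\le\kappa\eta|\Omega|\log(|\Omega|+2)\le C\sigma L^2$. By
Lemma~\ref{lemma:scales}(ii), the expected number of scales that it reaches is at most
$C\sigma L^3$, and the result follows.
\end{proof}

\subsection{Localization of the rare scales}
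We next construct, for each rare scale, a function of small nuclear norm that is almost
always equal to one when the scale is reached.

\begin{lemma}\label{lemma:cutoff}
Let $j$ be $\sigma$-rare, with $1\le\sigma\le2g$. There is a function $w_j$ of
$(X_1,\ldots,X_d)$, with nonnegative integer values, such that
$$
\PP(\Lambda\mbox{ reaches $j$ and }w_j=0)+\EE\,(w_j-1)_+^2\le C\sigma^{-3},\qquad
\|w_j\|_*\le\frac{CD\sqrt g}{\sigma}.
$$
\end{lemma}

\begin{proof}
Let $\cal G$ be as in (\ref{eqn:rare}); it cannot contain the empty set. Regard its
two-element members as the edges of a graph on $\Gamma$, and let $\delta(\gamma)$ be
the $\mu$-mass of the neighbors of $\gamma$. By (\ref{eqn:rare}),
\begin{equation}\label{eqn:degree}
\sum_\gamma\mu(\gamma)\delta(\gamma)\le\sigma^{-2}.
\end{equation}
Let $\Gamma_1$ consist of those $\gamma$ for which $\{\gamma\}\in\cal G$ or
$\delta(\gamma)>1/\sigma$. Its $\mu$-mass is at most $2/\sigma$. Let $\cal E$ be the set
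of edges with no endpoint in $\Gamma_1$, and let $N$ be the number of pairs
$\{i,l\}\subseteq J$ with $\{\gamma_i,\gamma_l\}\in\cal E$. The indicator $\chi$ of the
event $\Lambda\cap\Gamma_1=\emptyset$ is a product function. We define
$$
w_j=1-\chi+\chi N .
$$

If $\Lambda$ reaches $j$ and $w_j=0$, then $\Lambda$ contains a member of $\cal G$ with
at least three elements. By (\ref{eqn:spread}) and (\ref{eqn:rare}), this has
probability at most $\sigma^{-3}$. Moreover, $(w_j-1)_+^2\le N(N-1)$. Two distinct
pairs of indices are either disjoint or have one index in common. Hence, by
(\ref{eqn:degree}),
$$
\EE\,N(N-1)\le(\EE N)^2+\sum_{\gamma\notin\Gamma_1}\mu(\gamma)\delta(\gamma)^2
\le\sigma^{-4}+\sigma^{-3}.
$$
This proves the first bound.

For $v:\Gamma\to\CC$ write $\|v\|_\mu^2=\sum_\gamma\mu(\gamma)|v(\gamma)|^2$, and let
$v_i=v(\gamma_i)$ if $i\in J$ and $v_i=0$ otherwise. Then
$\sum_i\EE|v_i|^2=\|v\|_\mu^2$ and $\sum_i\EE|v_i|\le\sqrt D\,\|v\|_\mu$. If
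$\|v\|_\mu\le2/\sqrt D$ and each $h_i$ is a function of $X_i$ with $|h_i|\le1$, it
follows that
$$
\Big\|\prod_i(h_i+v_i)\Big\|^2\le\prod_i\big(1+2\,\EE|v_i|+\EE|v_i|^2\big)\le e^8 .
$$
Let $\|v\|_\mu=\|v'\|_\mu=1/\sqrt D$. By integrating over $|\xi|=|\xi'|=1$ we can
extract the coefficient of $\xi$ in $\prod_i(h_i+\xi v_i)$, and that of $\xi\xi'$ in
$\prod_i(1+\xi v_i+\xi'v_i')$. By homogeneity we obtain, for all $v$ and $v'$,
\begin{equation}\label{eqn:polar}
\Big\|\sum_iv_i\prod_{l\ne i}h_l\Big\|_*\le C\sqrt D\,\|v\|_\mu,\qquad
\Big\|\sum_{i\ne l}v_iv_l'\Big\|_*\le CD\,\|v\|_\mu\|v'\|_\mu .
\end{equation}

If $v$ is the indicator of $\Gamma_1$, then
$$
1-\chi=1-\prod_i(1-v_i)=\int_0^1\sum_iv_i\prod_{l\ne i}(1-\tau v_l)\,{\rm d}\tau,
$$
so $\|1-\chi\|_*\le C\sqrt{D/\sigma}$. Next, regard the adjacency matrix of $\cal E$ as
a kernel on $L^2(\mu)$. It has rank at most $g$ and, by (\ref{eqn:degree}),
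Hilbert--Schmidt norm at most $1/\sigma$. The sum of its singular values is therefore
at most $\sqrt g/\sigma$. Applying the second bound in (\ref{eqn:polar}) to each term of
its singular value decomposition gives $\|\chi N\|_*\le\|N\|_*\le CD\sqrt g/\sigma$.
Since $\sigma\le2g$, the bound on $\|w_j\|_*$ follows.
\end{proof}

We can now put the scales together.

\begin{proposition}\label{prop:sign}
Let $X_1,\ldots,X_d$ be independent real random variables with finite ranges, whose sum
$S$ never vanishes. For every $0<p\le\frac12$ there is a function $F$ of
$(X_1,\ldots,X_d)$ such that
$$
\|F-\sgn(S)\|^2\le Cp,\qquad\|F\|_*\le Cp^{-1/2}\log^{13/2}(2/p).
$$
\end{proposition}

\begin{proof}
Let $\Sigma$ be the sequence $\sqrt g,2\sqrt g,4\sqrt g,\ldots$, stopped at the first
term that is at least $g$. It has at most $CL$ terms. If $j\in\cal J$ is not
$\sqrt g$-rare, put $w_j=1$. By Lemma~\ref{lemma:rare} there are at most
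$C\sqrt g\,L^3$ such scales. To every other $j\in\cal J$ assign the largest
$\sigma\in\Sigma$ for which it is $\sigma$-rare, and take $w_j$ from
Lemma~\ref{lemma:cutoff}. Each $\sigma$ is assigned to at most $C\sigma L^3$ scales.
This follows from Lemma~\ref{lemma:rare} applied to $2\sigma$ or, for the last term of
$\Sigma$, from $|{\cal J}|\le CgL$. Set
$$
F=\sum_{j\in\cal J}\psi_j(\widehat S)\,w_j,\qquad
F_0=\sum_{j\in\cal J}\psi_j(\widehat S)\min\{w_j,1\}.
$$
By (\ref{eqn:mult}),
$$
\|F\|_*\le C\sqrt g\,L^3+C\sum_{\sigma\in\Sigma}\sigma L^3\,\frac{D\sqrt g}{\sigma}
\le CL^5\sqrt g\le Cp^{-1/2}L^{13/2}.
$$

Since $\sum_j|\psi_j|\le1$, we have $|F_0|\le1$ and $|F-F_0|^2\le\sum_j(w_j-1)_+^2$. On
the event of Lemma~\ref{lemma:scales}(i) we have $F_0=\sgn(S)$, unless $w_j=0$ for some
scale $j$ reached by $\Lambda$. Lemma~\ref{lemma:cutoff} therefore gives
$$
\|F-\sgn(S)\|^2\le Cp+C\sum_{\sigma\in\Sigma}\sigma L^3\sigma^{-3}
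\le Cp+\frac{CL^3}{g}\le Cp,
$$
which completes the proof.
\end{proof}

\section{Functions of bounded variation}\label{sec:bv}
Let $\lambda_1<\cdots<\lambda_r$ be the distinct eigenvalues of $\cal A$. The variation
of a complex function $f$ on the spectrum is
$$
V=\sum_{l=1}^{r-1}|f(\lambda_{l+1})-f(\lambda_l)| .
$$
It does not exceed the total variation of $f$ on any interval that contains the
spectrum. Our main result is the following.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Let $d\ge1$, let
$M_1,\ldots,M_d$ be Hermitian, and let $\cal A$ and $b$ be as in
{\rm (\ref{eqn:main})--(\ref{eqn:kron})}. Let $f$ have variation $V$ on the spectrum of
$\cal A$, and let $0<\varepsilon<1$. Then there are an integer
$R\le C\varepsilon^{-4}\log^{13}(2/\varepsilon)$ and complex functions $h_{ki}$ such that
$$
\Big\|f({\cal A})b-\sum_{k=1}^Rh_{k1}(M_1)b_1\otimes\cdots\otimes h_{kd}(M_d)b_d\Big\|
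\le\varepsilon V\|b\| .
$$
\end{theorem}

\begin{proof}
We normalize the $b_i$ and use the notation of section~\ref{sec:prod}. With
$\theta_l=(\lambda_l+\lambda_{l+1})/2$ and $f_0=(f(\lambda_1)+f(\lambda_r))/2$, we have
$$
f(S)=f_0+\frac12\sum_{l=1}^{r-1}\big(f(\lambda_{l+1})-f(\lambda_l)\big)\sgn(S-\theta_l).
$$
For each $l$ we apply Proposition~\ref{prop:sign} to $X_1-\theta_l,X_2,\ldots,X_d$,
taking $p=c\varepsilon^2$ with a sufficiently small absolute constant $c$. The triangle
inequality gives a function $F$ with
$$
\|f(S)-f_0-F\|\le\frac{\varepsilon V}2,\qquad
\|F\|_*\le CV\varepsilon^{-1}\log^{13/2}(2/\varepsilon).
$$
By Lemma~\ref{lemma:maurey}, $F$ is within $\varepsilon V/2$ of a sum of at most
$C\varepsilon^{-4}\log^{13}(2/\varepsilon)$ product functions. The constant $f_0$ adds one
more term.
\end{proof}

The matrix $f({\cal A})$ itself can be approximated in the Frobenius norm.

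\begin{corollary}\label{cor:frob}
For $\cal A$, $f$ and $\varepsilon$ as in Theorem~\ref{th:main}, and with the same bound
on $R$, there are complex functions $h_{ki}$ such that
$$
\Big\|f({\cal A})-\sum_{k=1}^Rh_{k1}(M_1)\otimes\cdots\otimes h_{kd}(M_d)\Big\|_F
\le\varepsilon V\sqrt{n_1\cdots n_d}\,.
$$
\end{corollary}

\begin{proof}
Apply the theorem with $b_i$ equal to the sum of the vectors in an orthonormal eigenbasis
of $M_i$. Then $\|b\|^2=n_1\cdots n_d$, and $\|Bb\|=\|B\|_F$ for every $B$ that is
diagonal in the product basis.
\end{proof}

The following examples concern the rate, the norm, and the class of functions in
Theorem~\ref{th:main}. In all of them $d=2$, $M_1={\rm diag}(1,\ldots,n)$, and
$b_1=b_2=n^{-1/2}[1,\ldots,1]^T$.

\begin{example}\label{ex:lower}
{\rm
Let $M_2=-M_1$, and let $f$ be the indicator of $[0,\infty)$, so that $V=1$. Reshaped as a
matrix, $f({\cal A})b$ is $1/n$ times a triangular matrix of ones. Its singular values are
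$$
\Big(2n\sin\frac{(2k-1)\pi}{4n+2}\Big)^{-1}\ge\frac1{\pi k},\qquad k=1,\ldots,n.
$$
For $n=2R$, every approximation of rank $R$ has squared error at least $1/(4\pi^2R)$. A
rank bound that is valid for all data must therefore be at least $(2\pi\varepsilon)^{-2}$.
In particular, the exponential convergence familiar from analytic functions is impossible
here.
}
\end{example}

\begin{example}\label{ex:spectral}
{\rm
For the same data, suppose that $f({\cal A})$ is within $\frac14$, in the spectral norm, of
a sum of $R$ Kronecker products. The diagonal of this sum, reshaped as an $n\times n$
matrix, has rank at most $R$. In the maximum norm, its columns have length at most
$\frac54$ and mutual distances at least $\frac12$. A comparison of volumes in real dimension
at most $2R$ gives $n\le6^{2R}$. Thus Corollary~\ref{cor:frob} has no analogue in the
spectral norm, and the functions $h_{ki}$ in Theorem~\ref{th:main} have to depend on $b$.
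}
\end{example}

\begin{example}\label{ex:chirp}
{\rm
Let $M_2=M_1$ and $f(s)=\exp({\rm i}\pi s^2/n)$. The reshaped vector $f({\cal A})b$ is a
multiple of the Fourier matrix, scaled on both sides by diagonal unitary matrices. Its best
approximation of rank $R\le n$ has error $\sqrt{1-R/n}$. Hence $V$ cannot be replaced by
$\sup|f|$.
}
\end{example}

\section{Convergence analysis for the Krylov approximation}\label{sec:krylov}
We now return to (\ref{eqn:krylov}). Let the spectrum of $M_i$ lie in a compact interval
$I_i$, and let $\rho>0$ be the largest of the lengths of these intervals. Let $f$ be
continuous on $I_{\cal A}=I_1+\cdots+I_d$, whose length can be as large as $d\rho$. We define
$$
E_k(f)=\sup_{I'}\ \min_{\deg\varphi\le k}\ \max_{s\in I'}|f(s)-\varphi(s)|,
$$
where $\varphi$ is a polynomial and $I'$ ranges over the closed subintervals of
$I_{\cal A}$ of length $\rho$. The usual argument based on polynomial exactness gives a
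first bound; see \cite{Kr} for related estimates when $d=2$.

\begin{lemma}\label{lemma:tele}
With the notation above,
$\|f({\cal A})b-x_m^{\otimes}\|\le2\min\{d\,E_{m-1}(f),\ \max_{I_{\cal A}}|f|\}$.
\end{lemma}

\begin{proof}
The second bound holds because the spectrum of $T_i$ lies in $I_i$. For the first, let
$y_j$ be the approximation in which only $M_1,\ldots,M_j$ are projected, so that
$y_0=f({\cal A})b$ and $y_d=x_m^{\otimes}$. Diagonalize $T_i$ for $i<j$ and $M_i$ for $i>j$.
Then $\|y_{j-1}-y_j\|^2$ is a convex combination of the numbers
$$
\|f(M_j+sI)b_j-Q_jf(T_j+sI)Q_j^*b_j\|^2,\qquad s\in\sum_{i\ne j}I_i .
$$
These vanish when $f$ is a polynomial of degree less than $m$. Each of them is therefore at
most $(2E_{m-1}(f))^2$, and summing over $j$ gives the result.
\end{proof}

For a Lipschitz function this bound is of order $d\rho/m$, which is also the classical bound
for $K_m({\cal A},b)$. To remove the factor $d$ we use the following lemma, which is proved
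in the appendix.

\begin{lemma}\label{lemma:glue}
For every $k\ge0$ there is an entire function $\widetilde f$ such that
$$
\max_{I_{\cal A}}|f-\widetilde f|\le CE_k(f),\qquad
E_m(\widetilde f)\le e^{C(k+1)}4^{-m}E_k(f)\quad\mbox{for all }m\ge k .
$$
\end{lemma}

\begin{theorem}\label{th:krylov}
There is an absolute constant $C$ such that, for all Hermitian $M_i$ with spectra in $I_i$,
all $b=b_1\otimes\cdots\otimes b_d$, all $f$ continuous on $I_{\cal A}$, and all $k\ge0$,
$$
\|f({\cal A})b-x_m^{\otimes}\|\le CE_k(f)\|b\|\qquad\mbox{whenever}\quad
m\ge C(k+1)+\log d .
$$
\end{theorem}

\begin{proof}
The error vector is linear in $f$. We apply the first bound of Lemma~\ref{lemma:tele} to
$\widetilde f$ and the second to $f-\widetilde f$. For $\|b\|=1$ the error is then at most
$(2d\,e^{C(k+1)}4^{1-m}+C)E_k(f)$. The first term in the parentheses is at most one under
the stated condition on $m$, if the constant there is large enough.
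\end{proof}

\begin{remark}
{\rm
For real $f$, the worst-case error with $m=k+1$ is at least $E_k(f)$. To see this, let $I_1$
have length $\rho$, and let $M_2,\ldots,M_d$ be scalars with sum $s$. Place the eigenvalues of
$M_1+sI$ at $k+2$ alternation points of the best approximation to $f$ on $s+I_1$. Choose $b_1$
so that the alternating signs are orthogonal to the polynomials of degree at most $k$. The best
uniform approximation is then also the best approximation from $K_{k+1}(M_1,b_1)$, with the
same error.

No bound like that of Theorem~\ref{th:krylov} holds for $K_m({\cal A},b)$. If
$M_i={\rm diag}(0,\pi)$ and $b_i=[1,1]^T/\sqrt2$, then the unit vector $\cos({\cal A})b$ is
orthogonal to $K_d({\cal A},b)$.
}
\end{remark}

The two theorems can be combined, since Theorem~\ref{th:main} also applies to the projected
problem.

\begin{corollary}\label{cor:both}
In the setting of Theorem~\ref{th:krylov}, let $f$ have Lipschitz constant ${\rm Lip}(f)$ and
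total variation $V>0$ on $I_{\cal A}$, and let $0<\varepsilon<1$. There are integers
$$
m\le C\Big(1+\frac{\rho\,{\rm Lip}(f)}{\varepsilon V}\Big)+\log d,\qquad
R\le C\varepsilon^{-4}\log^{13}(2/\varepsilon),
$$
and vectors $y_{ki}$ in the complex subspaces $K_m(M_i,b_i)$, such that
$$
\Big\|f({\cal A})b-\sum_{k=1}^Ry_{k1}\otimes\cdots\otimes y_{kd}\Big\|\le\varepsilon V\|b\| .
$$
\end{corollary}

\begin{proof}
Jackson's theorem gives $E_k(f)\le C\rho\,{\rm Lip}(f)/(k+1)$. By Theorem~\ref{th:krylov},
$x_m^{\otimes}$ has error at most $\varepsilon V\|b\|/2$ for some $m$ as stated. Apply
Theorem~\ref{th:main}, with $\varepsilon/2$, to the matrices $T_i$ and the vectors $Q_i^*b_i$,
and multiply the result by $Q_1\otimes\cdots\otimes Q_d$.
\end{proof}

The $m^d$ coefficients in (\ref{eqn:krylov}) are thereby replaced by at most $dmR$ numbers.

\section{Conclusions}\label{sec:con}
We have proved that a function of bounded variation of a Hermitian Kronecker sum maps every
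rank-one vector close to a vector of low canonical rank. The rank is polynomial in the
reciprocal of the accuracy, and it is independent of the number of summands and of their
spectra. For continuous functions, the number of summands enters our bound on the dimension of
the separate Krylov subspaces only through an additive logarithm, once the local approximation
errors $E_k(f)$ are given.

Theorem~\ref{th:main} is an existence result, and we have not tried to optimize its constant or
the power of the logarithm. Its error is measured against $V\|b\|$, so it does not give relative
accuracy when $f({\cal A})b$ is much smaller than this. The best exponent of $1/\varepsilon$
lies between $2$ and $4$. Determining it, and computing comparable approximations efficiently,
remain open problems.

\section*{Appendix}
This appendix contains the proof of Lemma~\ref{lemma:glue}.

{\it Proof.} We rescale so that $\rho=2$, and we write $I_{\cal A}=[s_-,s_+]$ and $E=E_k(f)$. For
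$j\in\ZZ$ let $c_j$ be the point of $[s_-+1,s_+-1]$ nearest to $j$. Let $\varphi_j$ be the best
approximation to $f$ of degree at most $k$ on $[c_j-1,c_j+1]$, and put
$\delta_j=\varphi_{j+1}-\varphi_j$. If $c_j=c_{j+1}$, then $\delta_j=0$, and this is the case for
all but finitely many $j$. Otherwise both points lie in $[j,j+1]$, so both intervals contain
$[j,j+1]$. In either case $|\delta_j|\le2E$ on $[j,j+1]$. Bernstein's bound for the growth of
polynomials then gives
\begin{equation}\label{eqn:growth}
|\delta_j(z)|\le2E\big(1+4|z-j-\tfrac12|\big)^k\le2E\,e^{4k|z-j-1/2|},\qquad z\in\CC .
\end{equation}

Let $\beta=16(k+1)$, and consider the entire function
$\Phi(z)=\sqrt{\beta/\pi}\int_{-\infty}^ze^{-\beta w^2}\,{\rm d}w$. Integration along a horizontal
half-line shows that
\begin{equation}\label{eqn:erf}
|\Phi(x+{\rm i}y)-{\bf 1}_{\{x\ge0\}}|\le\tfrac12e^{\beta(y^2-x^2)} .
\end{equation}
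Let $\varphi_-$ be the common value of the $\varphi_j$ for large negative $j$, and define
$$
\widetilde f(z)=\varphi_-(z)+\sum_j\delta_j(z)\,\Phi(z-j-\tfrac12).
$$
Let $z=x+{\rm i}y$, let $l$ be the integer with $l-\frac12\le x<l+\frac12$, and put
$x_j=x-j-\frac12$. Then
\begin{equation}\label{eqn:local}
\widetilde f(z)-\varphi_l(z)=\sum_j\delta_j(z)\big(\Phi(x_j+{\rm i}y)-{\bf 1}_{\{x_j\ge0\}}\big).
\end{equation}

First let $y=0$ and $x\in I_{\cal A}$. At most two terms have $|x_j|\le\frac12$, and each of them
is at most $E$ in modulus. For the other terms $4k|x_j|\le\beta x_j^2/2$, so by
(\ref{eqn:growth}) and (\ref{eqn:erf}) they add up to at most
$E\sum_je^{-\beta x_j^2/2}\le CE$. Since $x\in[c_l-1,c_l+1]$, we also have
$|f(x)-\varphi_l(x)|\le E$. This proves the first bound.

Now let $[s-1,s+1]\subseteq I_{\cal A}$, let $l'$ be an integer nearest to $s$, and let
$|z-s|\le4$. By (\ref{eqn:growth}) and (\ref{eqn:erf}), the sum in (\ref{eqn:local}) is at most
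$$
E\sum_je^{4k(|x_j|+4)+\beta(16-x_j^2)}\le e^{C\beta}E
$$
in modulus. Since $|l-l'|\le5$, (\ref{eqn:growth}) also gives
$|\varphi_l(z)-\varphi_{l'}(z)|\le e^{C\beta}E$. Thus
$|\widetilde f-\varphi_{l'}|\le e^{C\beta}E$ on the disk $|z-s|\le4$. By Cauchy's estimates, the
Taylor polynomial of degree $m$ of $\widetilde f-\varphi_{l'}$ at $s$ has error at most
$e^{C\beta}4^{-m}E$ on $[s-1,s+1]$. Adding back $\varphi_{l'}$, whose degree is at most $k\le m$,
gives the second bound. \qquad\endproof

\end{document}
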